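# Exact Conditional Coverage for Conformalized Beta Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing prediction intervals for beta regression attain their nominal coverage at a given covariate value only asymptotically. We prove that this error can be removed entirely. With a logit link, unknown coefficients and unknown constant precision, a single replicated response suffices to construct a randomized interval whose conditional coverage equals $1-\alpha$ at every sample size, covariate value and parameter value. The same interval has marginal coverage exactly $1-\alpha$ for all exchangeable data. It is obtained by correcting an arbitrary base interval. If the base interval is asymptotically conditionally valid, the two coincide with probability tending to one, whether or not the model is correct. For log-linear precision, the same results hold with $p+1$ replicated points surrounding the covariates. We also prove a converse. If the training responses are censored at any positive threshold, however small, then every exact prediction set is uninformative at all but countably many covariate values.

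**Keywords:** Beta regression, Censoring, Conditional coverage, Conformal prediction, Similar tests

## 1 Introduction

Beta regression is the standard likelihood model for rates and proportions (Ferrari and Cribari-Neto, 2004). The spread and skewness of such outcomes change as the mean approaches 0 or 1. A prediction interval can therefore be correct on average and still have the wrong coverage at the covariate value where it is used.

Classical theory gives exact prediction intervals through pivots or by conditioning on a sufficient statistic (Cox, 1975; Lawless and Fredette, 2005; see Tian et al., 2022, for a review). Neither route is known to work for logit-link beta regression, which has no location-scale structure and, for typical designs, no sufficient reduction. The available methods are approximate. Plug-in intervals have coverage error of order $n^{-1}$, and bootstrap calibration reduces this to $n^{-2}$ in regular models (Beran, 1990). Espinheira et al. (2014) give bootstrap intervals for beta regression.

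Conformal prediction provides finite-sample marginal coverage without a model (Vovk et al., 2022). Useful conditional coverage cannot be distribution-free (Vovk, 2012; Lei and Wasserman, 2014), so a natural goal is marginal validity always and conditional validity when the model holds. Eck and Crawford (2019) and Chernozhukov et al. (2021) obtain the second property asymptotically. Wu, Leisen and Rubio (2026), whose work prompted ours, do so for bounded outcomes using quantile residuals. Other recent results control coverage over a finite-dimensional class of covariate shifts (Gibbs et al., 2025) or bound a nonzero conditional error (Conrad et al., 2026; Min et al., 2026). To our knowledge, none gives an informative interval with exact conditional coverage in beta regression.

We show that both properties can hold with equality in finite samples, over the whole unbounded parameter space, while leaving a good base interval asymptotically unchanged (Theorem 2). For constant precision, the only addition to the usual data is that one unit is measured twice. We compare the test response with responses at nearby covariate values, and use a reference sample of fixed size to cancel the bias of all these comparisons. The correction depends on reference responses arbitrarily close to the boundary, and Theorem 3 shows that some such dependence is unavoidable.

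The construction uses three existing ideas: smoothed Mondrian conformal prediction (Vovk et al., 2022), the Stein identity for the beta distribution (Schoutens, 2001), and the construction of similar tests by multiplying a Laplace transform by a function of the natural parameter (Wijsman, 1958; Linnik, 1968). The last requires a sufficient statistic with a density, which the replicate supplies. Theorem 3 is related in spirit to the completeness results of Messig and Strawderman (1993) and Mattner (1996).

Section 2 describes the models and data, and Section 3 gives the procedure. Section 4 states the guarantees, and Section 5 discusses their limits. Proofs are in Appendix A.

## 2 Regression Models and the Reference Sample

### 2.1 Beta Regression

For $x\in\mathbb R^p$, write $\tilde x=(1,x^\top)^\top$. The model is
$$
Y\mid X=x\ \sim\ \mathrm{Beta}(a,b),\qquad a=\mu\phi,\quad b=(1-\mu)\phi,\qquad \operatorname{logit}\mu(x)=z(x)=\tilde x^\top\theta .
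$$
The precision is either *constant*, $\phi(x)=\phi>0$, or *variable*, $\phi(x)=\exp(\tilde x^\top\eta)$. These are the two beta models of Wu et al. (2026). The full parameter $\zeta$ is unknown and unrestricted.

We fix $\alpha\in(0,1)$ and write $\bar\alpha=1-\alpha$ and $\alpha_*=\min(\alpha,\bar\alpha)$. Intervals may be randomized and may be empty. The *trivial interval* equals $(0,1)$ with probability $\bar\alpha$ and is empty otherwise.

The data have three parts:

* A *fitting sample* produces, by any measurable rule, a base band $I(x)=[L(x),U(x)]$.
* A *calibration sample* consists of $(X_i,Y_i)$, $i=1,\dots,m$. The test point has index $m+1$.
* A *reference sample* of fixed size is described next.

### 2.2 The Reference Sample

Let $r_0,\dots,r_p\in\mathbb R^p$ be affinely independent.

* For constant precision, observe one response at each $r_l$ and a second, independent response at $r_0$. Set $\mathcal X=\mathbb R^p$.
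* For variable precision, observe two independent responses at each $r_l$. Let $\mathcal X$ be the convex hull of the $r_l$.

In the first case, with continuous covariates, one may use the first $p+1$ training points and measure the first of them again. Write $a_l,b_l,\phi_l$ for the parameters at $r_l$.

Put $\kappa(s)=\log(1+e^s)$. The logit of a beta response has density proportional to $\exp\{as-\phi\kappa(s)\}$. For constant precision, let $s_0,s_0',s_1,\dots,s_p$ be the reference logits, and define
$$
T=\Big(-s_0-s_0',\,-s_1,\dots,-s_p,\ \kappa(s_0')+\sum_{l=0}^p\kappa(s_l)\Big),\qquad \lambda=(a_0,\dots,a_p,\phi).
$$
On $\{s_0\ne s_0'\}$, this map is a two-to-one local diffeomorphism onto
$$
K=\Big\{t:\ t_{p+1}>2\kappa(-t_0/2)+\sum_{l=1}^p\kappa(-t_l)\Big\}.
$$
Its absolute Jacobian is $|\kappa'(s_0)-\kappa'(s_0')|<1$. For variable precision, take the product of $p+1$ copies of this construction with $p=0$, one for each pair.

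In both cases $K\subset\mathbb R^D$ is open and convex, and $T$ has density
$$
H(t)\,e^{-\langle\lambda,t\rangle}/Z(\lambda)\quad\text{on }K,\qquad H\text{ smooth},\quad H\ge1. \tag{1}
$$
The parameter ranges over the cone $\Lambda=\{\lambda:a_l>0,\ b_l>0\text{ for all }l\}$, where $b_l=\phi_l-a_l$. The dual cone $\Lambda^*$ is generated by the coefficient vectors of the linear forms $a_l$ and $b_l$. Since $0<\kappa'<1$, translation along any of these vectors maps $K$ into itself. Hence
$$
K+\Lambda^*\subset K. \tag{2}
$$
A *cutoff* is a smooth function $\chi:\mathbb R^D\to[0,1]$ whose support is a nonempty compact subset of $K$.

## 3 Exact Conformal Prediction for Beta Regression

### 3.1 Non-Conformity Comparisons

Let $B_i=\mathbf 1\{Y_i\in I(X_i)\}$, and use $1-B_i$ as the non-conformity score. Consider a group of $k\ge2$ observations, and let $S$ be the sum of their $B_i$. Smoothed conformal prediction within the group accepts observation $i$ with probability
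$$
\pi_i^0=B_i\,u(S)+(1-B_i)\,v(S),\qquad u(S)=\min\Big\{1,\frac{\bar\alpha k}{S}\Big\},\quad v(S)=\frac{(\bar\alpha k-S)_+}{k-S}.
$$
We set $u(0)=1$ and $v(k)=0$. Then $0\le v\le\bar\alpha\le u\le1$ and $\sum_i\pi_i^0=\bar\alpha k$. Averaging $\pi_i^0-\pi_j^0$ over $j$ gives
$$
\pi_i^0=\bar\alpha+\sum_{j\ne i}c_{ij}(B_i-B_j),\qquad c_{ij}=\frac1k\,(u-v)\Big(1+\sum_{l\ne i,j}B_l\Big)\in[0,1/k]. \tag{3}
$$
The weight $c_{ij}$ is symmetric and does not involve $Y_i$ or $Y_j$.

If all covariates in the group are equal, every term of the sum has mean zero. If they are merely close, $B_i-B_j$ is biased, and the bias is not uniformly small because $\theta$ is unbounded. The next result removes it.

For a function $e(y,y',t)$, define the submultiplicative norm
$$
\|e\|=\sup|e|+\sup_{y',t}\mathrm{TV}_y(e)+\sup_{y,t}\mathrm{TV}_{y'}(e),
$$
where $\mathrm{TV}$ is total variation on $(0,1)$. Call $\xi=(x,L,U)$ *$\delta$-eligible* if $x\in\mathcal X$ and $\delta\le L\le U\le1-\delta$.

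**Proposition 1 (Exact comparison).** *For every $\delta\in(0,1/2)$ and every cutoff $\chi$, there is $\rho>0$ with the following property. For $\delta$-eligible $\xi=(x,L,U)$ and $\xi'=(x',L',U')$ with $|\xi-\xi'|\le\rho$, there are functions $N_{\xi,\xi'}(y,y',t)$, jointly measurable in all arguments, such that:*

1. *$E_\zeta N_{\xi,\xi'}(Y,Y',T)=0$ for every $\zeta$, where $Y,Y',T$ are independent and $Y,Y'$ are responses at $x,x'$;*
2. *$N_{\xi,\xi'}(y,y',t)=-N_{\xi',\xi}(y',y,t)$;*
3. *$\big\|N_{\xi,\xi'}-\chi(t)\{\mathbf 1_{[L,U]}(y)-\mathbf 1_{[L',U']}(y')\}\big\|\le\delta$.*

### 3.2 The Prediction Algorithm

**Algorithm 1.** Choose $\delta\in(0,\alpha_*)$, an integer $k\ge2$ and a cutoff $\chi$. Take $\rho$ from Proposition 1 and put $\gamma=\delta/\alpha_*$.

1. Compute $\xi_i=(X_i,L(X_i),U(X_i))$ for $i=1,\dots,m+1$.
2. Partition $\mathbb R^{p+2}$ into cubes of diameter $\rho$. Within each cube, divide the $\delta$-eligible indices uniformly at random into groups of size $k$, leaving fewer than $k$ ungrouped.
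3. If $i=m+1$ is ungrouped, return the trivial interval.
4. Otherwise let $\mathcal G$ be its group, and return a random interval $C$ that contains each $y\in(0,1)$ with probability
$$
\pi_i(y)=\bar\alpha+(1-\gamma)\sum_{j\in\mathcal G\setminus\{i\}}c_{ij}\,N_{\xi_i,\xi_j}(y,Y_j,T). \tag{4}
$$

### 3.3 Prediction Interval Construction

We now construct the interval required in Step 4. Let $S_-=\sum_{j\in\mathcal G\setminus\{i\}}B_j$. By (3) and Proposition 1,
$$
\pi_i(y)=w\,\mathbf 1_{I(X_i)}(y)+h_0+e(y),\qquad \sup|e|+\mathrm{TV}(e)\le\delta,
$$
where
$$
w=(1-\gamma)\chi(T)\{u(S_-+1)-v(S_-)\},\qquad h_0=\bar\alpha+(1-\gamma)\chi(T)\{v(S_-)-\bar\alpha\}. \tag{5}
$$
We have $w\ge0$, $h_0\ge\gamma\bar\alpha\ge\delta$ and $h_0+w\le1-\gamma\alpha\le1-\delta$.

Thus $h=h_0+e$ is nonnegative. Let $h_+(y)$ be $h(0+)$ plus the positive variation of $h$ on $(0,y]$, and let $h_-(y)$ be the negative variation. Both are nondecreasing, $h=h_+-h_-$, and
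$$
0\le h_-\le h_+\le h_0+\delta\le1-w .
$$
Draw an independent uniform variable $V$ on $(0,1)$ and set
$$
C=\begin{cases}I(X_i),&V>1-w,\\ \{y:\ h_-(y)<V\le h_+(y)\},&V\le1-w.\end{cases}
$$
The second set is an interval by monotonicity, and $C$ has inclusion probability (4).

## 4 Theoretical Guarantees

Each finite-sample guarantee uses one assumption.

* **A1.** Given the fitting sample and all covariates, the reference, calibration and test responses are independent and follow the beta regression model with some parameter $\zeta$.
* **A2.** Given the fitting and reference samples, the pairs $(X_i,Y_i)$, $i\le m+1$, are exchangeable.

For the asymptotic statement, let $n$ be the total sample size, keep the $r_l$ fixed, and write $I_n=[L_n,U_n]$ for the base band. The following conditions do not require the beta model.

* **E1.** The calibration and test pairs are i.i.d. from a fixed law, independent of the fitting sample, with $X\in\mathcal X$ almost surely, and $m\to\infty$. The reference sample has a fixed law under which replicated responses are almost surely distinct.
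* **E2.** The endpoints $L_n(X)$ and $U_n(X)$ are tight in $(0,1)$.
* **E3.** With $p_n(x)=\Pr\{Y\in I_n(x)\mid X=x,\text{ fitting sample}\}$, we have $p_n(X)\to1-\alpha$ in probability.

**Theorem 2 (Exact conditional and marginal validity).** *Let $C$ be the interval returned by Algorithm 1.*

*(a) Under A1, for every $m$, every $\zeta$ and all $x_1,\dots,x_{m+1}\in\mathbb R^p$,*
$$
\Pr\nolimits_\zeta(Y_{m+1}\in C\mid X_1=x_1,\dots,X_{m+1}=x_{m+1})=1-\alpha .
$$

*(b) Under A2, for every $m$, $\Pr(Y_{m+1}\in C)=1-\alpha$.*

*(c) The constants $(\delta,k,\chi)$ can be chosen as functions of $m$, $\alpha$ and the reference design alone so that, under E1–E3,*
$$
\Pr\{C=I_n(X_{m+1})\}\longrightarrow1 .
$$

The trivial interval also satisfies (a) and (b), so the content of the theorem is that they are compatible with (c). No rate of growth is required of $m$, and the base band may use $n-o(n)$ observations.

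Under the model, the plug-in interval from any consistent estimator satisfies E2 and E3 by continuity. The endpoints of $C$ then have the same convergence rate and limit distribution as the plug-in endpoints.

Under misspecification, the split quantile-residual interval of Wu et al. (2026) satisfies E2 and E3 when its fitted parameter and threshold converge and the limiting score has conditional coverage $1-\alpha$, with no atom, at the limiting threshold. This is the situation of their conditional validity result. A consistent nonparametric quantile band may be used instead.

Our second result shows that exactness requires observing the responses all the way to the boundary. It allows arbitrary measurable randomized prediction sets, repeated covariates and known precisions.

**Theorem 3 (Impossibility under censoring).** *Fix $\varepsilon\in(0,1)$, training covariates $x_1,\dots,x_n$, a test covariate $x_{\rm new}$, and positive precisions at these points. Suppose that $\tilde x_{\rm new}$ is not a rational linear combination of $\tilde x_1,\dots,\tilde x_n$. Let $C$ depend on the training responses only through $\max(Y_i,\varepsilon)$, $i\le n$. If $\Pr_\theta(Y_{\rm new}\in C)=1-\alpha$ for all $\theta$ in a nonempty open set, then for every $\theta$,*
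$$
\Pr\nolimits_\theta(y\in C)=1-\alpha\qquad\text{for almost every }y\in(0,1).
$$
*In particular, $C$ has expected length $1-\alpha$, the same as the trivial interval.*

For any training design, only countably many values of $x_{\rm new}$ are excluded. By symmetry, the result also holds for censoring near 1. It covers responses rounded to a finite grid. It also covers logit-link regression with the extended-support beta distribution of Kosmidis and Zeileis (2025) at any fixed positive exceedance, since that distribution is a rescaled censored beta.

## 5 Discussion

With one replicate, constant-precision beta regression admits intervals that are exact under the model, marginally exact without it, and asymptotically identical to the plug-in interval. With the same design and any amount of censoring, exact prediction is uninformative at almost every covariate value.

Theorem 2 is an existence result. Its interval is randomized, and the proof gives no practical rate in part (c). Theorem 3 shows that informative exact coverage belongs to the continuous model and does not survive rounding.

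We do not know whether the replicate can be dropped when the precision is unknown. If a constant precision is known, no replicate is needed. One keeps a single response at each $r_l$ and simulates two $\mathrm{Beta}(\phi/2,\phi/2)$ variables as the replicated pair. The statistic $T$ gains one coordinate and the proofs are unchanged. For variable precision, (a) and (b) hold everywhere, but we have proved (c) only for covariates in the hull of the replicated points.

## Appendix A. Proof of Technical Results

### A.1 Lemmas

On the tube $\mathcal T=\Lambda+i\mathbb R^D$, the linear forms $a_l,b_l,\phi_l$ have positive real parts. Let $\ell$ range over these $3(p+1)$ forms, and put
$$
\omega(\lambda)=\prod_\ell\big(|\ell|+|\ell|^{-1}\big)\ge8 .
$$
Let $\mathcal H_J$ be the space of holomorphic functions $F$ on $\mathcal T$ that are real on $\Lambda$ and satisfy $|F|_J:=\sup|F|/\omega^J<\infty$.

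**Lemma 4 (Removing unknown coefficients).** *Let $\chi$ be a cutoff, $J\ge1$ an integer and $\epsilon>0$. There are $A<\infty$ and a linear map $F\mapsto\chi_F$ from $\mathcal H_J$ to real measurable functions on $\mathbb R^D$ such that*
$$
E_\lambda\chi_F(T)=F(\lambda)\,E_\lambda\chi_1(T)\quad(\lambda\in\Lambda),\qquad \sup|\chi_F|\le A|F|_J,\qquad \sup|\chi_1-\chi|\le\epsilon .
$$

*Proof.* Define
$$
M(\lambda)=\int\chi(t)H(t)e^{-\langle\lambda,t\rangle}dt,\qquad h_\chi(\sigma)=\min_{t\in\operatorname{supp}\chi}\langle\sigma,t\rangle .
$$
The function $M$ is entire. Integration by parts gives, for every $j$,
$$
|M(\lambda)|\le C_j(1+|\lambda|)^{-j}e^{-h_\chi(\operatorname{Re}\lambda)} .
$$
For $\tau>0$, put $\Delta(\lambda)=\prod_\ell\{\ell/(\ell+\tau)\}^J$. When $\operatorname{Re}\ell\ge0$, we have $|\ell+\tau|\ge\max(|\ell|,\tau)$. Hence $\Delta$ is continuous on the closed tube, $|\Delta|\le1$, and
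$$
|\Delta|\,\omega^J\le\prod_\ell\{(1+|\ell|^2)/\tau\}^J .
$$
For $F\in\mathcal H_J$ and $\sigma\in\Lambda$, define
$$
g_F(t)=(2\pi)^{-D}\int_{\mathbb R^D}(F\Delta M)(\sigma+i\nu)\,e^{\langle\sigma+i\nu,t\rangle}\,d\nu. \tag{6}
$$
The integrand decays rapidly, so Cauchy's theorem shows that $g_F$ does not depend on $\sigma$. It is real by conjugate symmetry. For a constant $A$ independent of $F$, $\sigma$ and $t$,
$$
|g_F(t)|\le A|F|_J\,e^{\langle\sigma,t\rangle-h_\chi(\sigma)}. \tag{7}
$$
Letting $\sigma\to0$ gives $\sup|g_F|\le A|F|_J$.

Suppose that $t$ lies outside the closed convex set $K_\chi=\operatorname{conv}(\operatorname{supp}\chi)+\Lambda^*$. Separation gives $\sigma\in\overline\Lambda$ with $\langle\sigma,t\rangle<h_\chi(\sigma)$, and by continuity we may take $\sigma\in\Lambda$. Scaling this $\sigma$ to infinity in (7) gives $g_F(t)=0$. Thus $g_F$ is supported in $K_\chi$, which lies in $K$ by (2).

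Set $\chi_F=g_F/H$ on $K$ and $\chi_F=0$ elsewhere. Since $H\ge1$, the second assertion follows. For $\lambda\in\Lambda$, the function $g_F(t)e^{-\langle\lambda,t\rangle}$ is integrable. Fourier inversion and (1) give $E_\lambda\chi_F(T)=(F\Delta M)(\lambda)/Z(\lambda)$, which proves the first assertion.

Finally, letting $\sigma\to0$ in (6) with $F=1$ gives
$$
\sup|g_1-\chi H|\le(2\pi)^{-D}\int|\Delta(i\nu)-1|\,|M(i\nu)|\,d\nu .
$$
As $\tau\downarrow0$, $\Delta(i\nu)\to1$ for almost every $\nu$. By dominated convergence, we may choose $\tau$ so that the right side is at most $\epsilon$. ∎

Let $\beta_l(x)$ be the barycentric coordinates of $x$ with respect to $r_0,\dots,r_p$. Using principal logarithms, define on $\mathcal T$
$$
z(x)=\sum_l\beta_l(x)(\log a_l-\log b_l),\qquad \log\phi(x)=\sum_l\beta_l(x)\log\phi_l .
$$
These holomorphic functions agree with the model's $z(x)$ and $\log\phi(x)$ at real parameters. For two points $x,x'$, write $\phi=\phi(x)$, $\phi'=\phi(x')$ and $R=e^{z(x')-z(x)}$.

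**Lemma 5 (Size of the coefficients).** *There is $C_0$, depending only on the reference design, such that for $x,x'\in\mathcal X$ with $|x-x'|\le\rho\le1/(2C_0)$, the following bounds hold on $\mathcal T$:*
$$
|\phi|\le\omega,\qquad |\phi+j|^{-1}\le\omega\ \ (j=0,1,\dots),\qquad |R|\le\omega,
$$
$$
|R-1|\le C_0\rho\,\omega,\qquad |\phi'-\phi|\le C_0\rho\,\omega^2 .
$$

*Proof.* For constant precision, $\phi=\phi_0$. For variable precision, $\phi$ is a weighted geometric mean of the $\phi_l$, because $x\in\mathcal X$. In either case $\operatorname{Re}\phi>0$ and $\omega^{-1}\le|\phi|\le\omega$. This gives the first two bounds.

Each form satisfies $|\log\ell|\le2\log\omega$, and the $\beta_l$ are affine. Hence both $z(x')-z(x)$ and $\log\phi'-\log\phi$ have modulus at most $C_0\rho\log\omega$ for a suitable $C_0$. The remaining bounds follow from $|e^s-1|\le|s|e^{|s|}$ and $\log\omega\le\omega^{1/2}$. ∎

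**Lemma 6 (Two identities).** *Let $Y,Y'$ be independent beta variables with means $\mu,\mu'$, precisions $\phi,\phi'$ and odds ratio $R=\mu'(1-\mu)/\{\mu(1-\mu')\}$.*

*(a) Let $q$ be bounded, with $\iota(q):=\int_0^1|q(y)|/\{y(1-y)\}\,dy<\infty$. Put $f(y)=\int_0^yq(s)/\{s(1-s)\}\,ds$. Then the following variable has mean zero:*
$$
q(Y)+(R-1)(1-Y')q(Y)+\phi\,f(Y)Y'(1-Y)-\phi R\,f(Y)Y(1-Y'). \tag{8}
$$

*(b) For $d\ge1$, let $\mathcal Q_d$ be the real algebra generated by $\phi$, $\phi'$, $(\phi+j)^{-1}$ and $(\phi'+j)^{-1}$, $0\le j<d$. For each polynomial $\psi$ of degree at most $d$, there are finitely many $P_{ij},P'_{ij}\in\mathcal Q_d$ such that the following variable has mean zero for all parameter values:*
$$
\psi(Y)-\psi(Y')-\sum_{i,j}\{(1-R)P_{ij}+(\phi-\phi')P'_{ij}\}\,Y^iY'^j. \tag{9}
$$

*Proof.* (a) The function $f$ is bounded and absolutely continuous. Integrating the derivative of $y^a(1-y)^bf(y)$ gives the Stein identity
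$$
Eq(Y)-\phi E\{Yf(Y)\}=-\phi\mu\,Ef(Y).
$$
Expression (8) equals
$$
\{Y'+R(1-Y')\}\{q(Y)-\phi Yf(Y)\}+\phi Y'f(Y).
$$
Since $E\{Y'+R(1-Y')\}=\mu'/\mu$, its mean is zero.

(b) Write $(s)_j=s(s+1)\cdots(s+j-1)$, so that $EY^j=(\phi\mu)_j/(\phi)_j$. Thus $E\psi(Y)$ is a polynomial in $\mu$, $\phi$ and the $(\phi+j)^{-1}$, $j<d$. Moreover,
$$
(\phi+j)^{-1}-(\phi'+j)^{-1}=-(\phi-\phi')(\phi+j)^{-1}(\phi'+j)^{-1}.
$$
Telescoping therefore gives
$$
E\psi(Y)-E\psi(Y')=(\mu-\mu')Q_1+(\phi-\phi')Q_2,
$$
where $Q_1,Q_2$ are polynomials in $\mu,\mu'$ with coefficients in $\mathcal Q_d$.

Now substitute $\mu-\mu'=(1-R)\mu(1-\mu')$. Every $(\phi\mu)^i$ is a linear combination of the $(\phi\mu)_j=(\phi)_jEY^j$. Hence every $\mu^i$ is a combination of moments of $Y$ with coefficients in $\mathcal Q_d$. The same holds for $\mu'$ and $Y'$, and independence gives (9). ∎

### A.2 Proof of Proposition 1

Suppose that a finite sum $\sum_jF_j(\lambda)G_j(Y,Y')$ has mean zero for every $\zeta$, where the $F_j$ belong to $\mathcal H_J$ and the $G_j$ are bounded and parameter-free. By Lemma 4 and independence, the statistic $\sum_j\chi_{F_j}(T)G_j(Y,Y')$ also has mean zero for every $\zeta$. We call this operation *substitution*. A constant coefficient $1$ is replaced by $\chi_1$.

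**Decomposition.** Let $I=[L,U]$ and $I'=[L',U']$. Let $\psi$ be the Bernstein polynomial of degree $d$ of $\mathbf 1_I$, that is, $\psi(y)=\Pr\{\mathrm{Bin}(d,y)/d\in I\}$. For fixed $d$ there are finitely many such polynomials. Each takes values in $[0,1]$ and has total variation at most $2$, since this bounds the variation of its Bernstein coefficients.

With $q=\mathbf 1_I-\psi$ and $q'=\mathbf 1_{I'}-\psi$,
$$
\mathbf 1_I(y)-\mathbf 1_{I'}(y')=q(y)-q'(y')+\{\psi(y)-\psi(y')\}. \tag{10}
$$
Each of the three terms has norm at most $5$.

If $y$ is at distance at least $s$ from $\{L,U\}$, Chebyshev's inequality gives $|q(y)|\le y(1-y)/(ds^2)$. For $s\le\delta/2$, the remaining points have measure at most $4s$ and satisfy $y(1-y)\ge\delta/4$. Taking $s=d^{-1/3}$, we obtain for large $d$
$$
\iota(q)\le\iota_d:=(1+16/\delta)\,d^{-1/3},\qquad \iota(q')\le\iota_d+4\rho/\delta .
$$

**The first two terms.** Put $\epsilon=\delta/45$, and apply Lemma 4 with $J=2$. Its constant $A$ does not depend on $d$ or $\rho$. By Lemma 5, the coefficients in (8) satisfy $|R-1|_2\le C_0\rho$, $|\phi|_2\le1$ and $|\phi R|_2\le1$. Also $\|f\|\le2\iota(q)$.

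Substitution in (8) therefore gives a mean-zero statistic $N_1$ with
$$
\|N_1-\chi(t)q(y)\|\le5\epsilon+C_1A\{\rho+\iota(q)\},
$$
where $C_1$ depends only on $C_0$. Interchanging the two responses gives a mean-zero statistic $N_2$ with
$$
\|N_2-\chi(t)q'(y')\|\le5\epsilon+C_1A\{\rho+\iota(q')\}.
$$
Now fix $d$ so large that $2C_1A\iota_d\le\delta/3$.

**The polynomial term.** By Lemma 5, there is $J=J(d)$ such that the coefficients in braces in (9) lie in $\mathcal H_J$ with norm $O(\rho)$. This bound is uniform in $\xi,\xi'$, because $\psi$ ranges over a finite set. Apply Lemma 4 afresh, with this $J$ and the same $\chi$ and $\epsilon$. Substitution in (9) gives a mean-zero statistic $N_3$ with
$$
\|N_3-\chi(t)\{\psi(y)-\psi(y')\}\|\le5\epsilon+C_2\rho,
$$
where $C_2$ does not depend on $\rho,\xi,\xi'$.

**Conclusion.** Put $\widetilde N_{\xi,\xi'}=N_1-N_2+N_3$. It has mean zero. By (10), its distance from $\chi(t)\{\mathbf 1_I(y)-\mathbf 1_{I'}(y')\}$ is at most $2\delta/3+O(\rho)$, uniformly in $\xi,\xi'$. Choose $\rho\le1/(2C_0)$ so that this is at most $\delta$, and define
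$$
N_{\xi,\xi'}(y,y',t)=\tfrac12\big\{\widetilde N_{\xi,\xi'}(y,y',t)-\widetilde N_{\xi',\xi}(y',y,t)\big\}.
$$
This function has all three properties. Joint measurability follows from (6) and the formulas for $\psi$ and $f$. ∎

### A.3 Proof of Theorem 2

Define $\pi_i$ by (4) for every grouped index, and put $\pi_i\equiv\bar\alpha$ for every other index. Given the data and the grouping, $C$ covers $Y_{m+1}$ with probability $\pi_{m+1}(Y_{m+1})$.

**Conditional validity.** Condition on the fitting sample, all covariates and the grouping. The grouping uses no reference, calibration or test response, so A1 still holds. The weight $c_{ij}$ is independent of $(Y_i,Y_j,T)$. By Proposition 1, every term $c_{ij}N_{\xi_i,\xi_j}(Y_i,Y_j,T)$ has mean zero. This proves (a).

**Marginal validity.** The weights $c_{ij}$ are symmetric and $N$ is antisymmetric. Hence, for every data set,
$$
\sum_{i=1}^{m+1}\pi_i(Y_i)=(m+1)\bar\alpha .
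$$
The algorithm treats the indices symmetrically, so under A2 all terms have the same expectation. This proves (b).

**Agreement with the base interval.** Let $Q$ be the number of cubes meeting $\{|x|\le1/\delta\}\times[0,1]^2$. Fewer than $k$ eligible indices are left over in each cube. By symmetry, the test point is ungrouped with probability at most
$$
b_n:=\Pr(|X|>1/\delta)+\Pr\{L_n(X)<\delta\text{ or }U_n(X)>1-\delta\}+\frac{kQ}{m+1}.
$$

If the test point is grouped, then $C=I_n(X_{m+1})$ with probability at least $w$. We have $1-u(s)\le(s-\bar\alpha k)_+/(\bar\alpha k)$ and $v(s)\le(\bar\alpha k-s)_+/(\alpha k)$. Therefore (5) gives
$$
1-w\le\gamma+\{1-\chi(T)\}+\frac{|S-\bar\alpha k|+2}{\alpha_*k}.
$$
Given the fitting sample, covariates and grouping, the $B_j$ are independent Bernoulli variables with means $p_n(X_j)$. The conditional mean of $|S-\bar\alpha k|$ is thus at most $\sqrt k/2+\sum_{j\in\mathcal G}|p_n(X_j)-\bar\alpha|$. Averaging over the $m+1$ exchangeable indices yields
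$$
\Pr\{C\ne I_n(X_{m+1})\}\le b_n+E\{1-\chi(T)\}+\frac{\delta+3k^{-1/2}+E|p_n(X)-\bar\alpha|}{\alpha_*}. \tag{11}
$$

For $j\ge2$, take $\delta_j=\alpha_*/j$, $k_j=j$, and cutoffs $\chi_j$ converging to $1$ pointwise on $K$. Let $Q_j$ be the corresponding cube count. Use the largest $j\le m$ with $jQ_j\le\sqrt m$, or $j=2$ if there is none. This index tends to infinity with $m$.

Conditions E1 and E2 give $b_n\to0$. By E1, $T\in K$ almost surely, so $E\{1-\chi_j(T)\}\to0$. The last term of (11) vanishes by E3. This proves (c). ∎

### A.4 Proof of Theorem 3

Let $g$ be the probability that $y\in C$ given the censored training responses, minus $\bar\alpha$. It is a bounded measurable function of those responses and $y$.

**Analytic continuation.** Parametrize the $i$th training law by its odds $w_i$, so that $a_i=\phi_iw_i/(1+w_i)$ and $b_i=\phi_i/(1+w_i)$. The censored response has density
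$$
\frac{\Gamma(\phi_i)}{\Gamma(a_i)\Gamma(b_i)}\,y^{a_i-1}(1-y)^{b_i-1}\quad\text{on }(\varepsilon,1),
$$
with the remaining mass at $\varepsilon$. For complex $|w_i|<1$ we have $\operatorname{Re}b_i>0$, and censoring removes any need for a condition on $\operatorname{Re}a_i$. Since $1/\Gamma$ is entire, these complex measures depend holomorphically on $w_i$ in the unit disc, in total variation norm.

Likewise, an uncensored beta law is holomorphic in its linear predictor $z$ on $|\operatorname{Im}z|<\pi/2$, where both shape parameters have positive real part. In particular, the expectation of any bounded statistic is real-analytic in $\theta\in\mathbb R^{p+1}$. Hence $E_\theta g=0$ for all real $\theta$.

Let $G(w_1,\dots,w_n,z)$ be the integral of $g$ against the product of the censored training measures and the uncensored test measure. The identity theorem gives
$$
G\big(e^{\tilde x_1^\top\theta},\dots,e^{\tilde x_n^\top\theta},\ \tilde x_{\rm new}^\top\theta\big)=0 \tag{12}
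$$
on the convex domain
$$
\Omega=\{\theta\in\mathbb C^{p+1}:\ \operatorname{Re}\tilde x_i^\top\theta<0\ (i\le n),\ \ |\operatorname{Im}\tilde x_{\rm new}^\top\theta|<\pi/2\}.
$$
This domain contains a nonempty open set of real points, as one sees by taking the intercept sufficiently negative.

**Separating the test parameter.** Let $\mathbb T$ be the unit circle, and let $\mathcal S\subset\mathbb T^n\times\mathbb R$ be the closure of the subgroup
$$
\big\{(e^{i\tilde x_1^\top\nu},\dots,e^{i\tilde x_n^\top\nu},\ \tilde x_{\rm new}^\top\nu):\ \nu\in\mathbb R^{p+1}\big\}.
$$
By Kronecker's theorem, a point belongs to a closed subgroup of $\mathbb T^n\times\mathbb R$ if every continuous character trivial on that subgroup is trivial at the point.

A character indexed by $(k,s)\in\mathbb Z^n\times\mathbb R$ is trivial on $\mathcal S$ exactly when $\sum_ik_i\tilde x_i+s\,\tilde x_{\rm new}=0$. The intercept coordinate gives $s=-\sum_ik_i\in\mathbb Z$. Our assumption on $x_{\rm new}$ then forces $s=0$. Hence $(1,\dots,1,\tau)\in\mathcal S$ for every real $\tau$.

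Fix a real $\theta\in\Omega$ and $|\tau|<\pi/2$. Choose $\nu_j$ whose images converge to $(1,\dots,1,\tau)$. For large $j$, $\theta+i\nu_j\in\Omega$. Passing to the limit in (12) gives
$$
G\big(e^{\tilde x_1^\top\theta},\dots,e^{\tilde x_n^\top\theta},\ \tilde x_{\rm new}^\top\theta+i\tau\big)=0 .
$$
With the training odds held fixed, $G$ therefore vanishes for all $z$ in the strip.

**Conclusion.** Put $q_\theta(y)=\Pr_\theta(y\in C)-\bar\alpha$. For real $\theta\in\Omega$, we have shown that
$$
\int_0^1q_\theta(y)\,y^{a-1}(1-y)^{\phi_{\rm new}-a-1}\,dy=0\qquad\text{for all }a\in(0,\phi_{\rm new}).
$$
In the variable $\operatorname{logit}y$, this is a two-sided Laplace transform, so $q_\theta=0$ almost everywhere. For each Borel set $B$, the function $\theta\mapsto\int_Bq_\theta(y)\,dy$ is real-analytic and vanishes on an open set. It therefore vanishes for every $\theta$. This proves the first claim, and Fubini's theorem gives the expected length. ∎

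## References

R. Beran. Calibrating prediction regions. *Journal of the American Statistical Association*, 85, 1990.

V. Chernozhukov, K. Wüthrich, and Y. Zhu. Distributional conformal prediction. *Proceedings of the National Academy of Sciences*, 118, 2021.

A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

D. R. Cox. Prediction intervals and empirical Bayes confidence intervals. In *Perspectives in Probability and Statistics*, 1975.

D. J. Eck and F. W. Crawford. Efficient and minimal length parametric conformal prediction regions. arXiv:1905.03657, 2019.

P. L. Espinheira, S. L. P. Ferrari, and F. Cribari-Neto. Bootstrap prediction intervals in beta regressions. *Computational Statistics*, 29, 2014.

S. L. P. Ferrari and F. Cribari-Neto. Beta regression for modelling rates and proportions. *Journal of Applied Statistics*, 31, 2004.

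I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 87, 2025.

I. Kosmidis and A. Zeileis. Extended-support beta regression for [0,1] responses. arXiv:2409.07233, 2025.

J. F. Lawless and M. Fredette. Frequentist prediction intervals and predictive distributions. *Biometrika*, 92, 2005.

J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society, Series B*, 76, 2014.

Yu. V. Linnik. *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

L. Mattner. Complete order statistics in parametric models. *Annals of Statistics*, 24, 1996.

M. A. Messig and W. E. Strawderman. Minimal sufficiency and completeness for dichotomous quantal response models. *Annals of Statistics*, 21, 1993.

Y. Min, L. Peng, and C. Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.

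W. Schoutens. Orthogonal polynomials in Stein's method. *Journal of Mathematical Analysis and Applications*, 253, 2001.

Q. Tian, D. J. Nordman, and W. Q. Meeker. Methods to compute prediction intervals: A review and new results. *Statistical Science*, 37, 2022.

V. Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, 2012.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, second edition, 2022.

R. A. Wijsman. Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics*, 29, 1958.

Z. Wu, F. Leisen, and F. J. Rubio. Conformalized regression for continuous bounded outcomes. *Journal of Machine Learning Research*, 27, 2026. arXiv:2507.14023.
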